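# Characterizing the Convex Regions on Which ReLU Surrogates Can Be Optimized Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study otherwise convex optimization problems that contain a ReLU network, and we ask how their difficulty depends on the convex region $K$ that confines the input. Let $\kappa(K)$ be the largest dimension in which an affine image of $K$ lies in a cube and contains a parallel cube of a quarter of its side. If $\kappa(K)$ is polylogarithmic, then the big-M formulation of any network, with constants obtained by propagating absolute bounds, can be solved to any fixed integrality tolerance by quasi-polynomially many convex programs. For every other sequence of rational polytopes, no quasi-polynomial algorithm reaches tolerance $1/32$, provided that 3SAT on $d$ variables needs circuits of size $2^{d^{\Omega(1)}}$.

With no complexity assumption, a scale-dependent version of $\kappa$ determines how many integer variables are needed to model a worst-case network with error $\varepsilon$ relative to a weight norm. The upper and lower bounds match up to a constant rescaling of $\varepsilon$ and a factor $O(\log^2(1/\varepsilon))$. On the convex hull of $m$ training points, $O(\varepsilon^{-2}\log m)$ integer variables suffice.

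## 1 Introduction and Background

A trained neural network often replaces an expensive simulation inside a design problem. Following Yang, Balaprakash, and Leyffer [22], we write such a problem as

$$\min_x\ f(\mathrm{DNN}(x),x)\quad\text{subject to}\quad c(\mathrm{DNN}(x),x)\le0,\quad x\in X\subseteq K. \tag{1}$$

Here $K\subset\mathbb R^n$ is the region on which the surrogate is trusted. The network is given by

$$y^0=x,\quad u^\ell=W^\ell y^{\ell-1}+b^\ell,\quad y^\ell=\max\{u^\ell,0\}\ \ (1\le\ell\le L),\quad \mathrm{DNN}(x)=W^{L+1}y^L+b^{L+1}.$$

We number the $N$ hidden neurons layer by layer, so the first layer consists of $j=1,\dots,N_1$. The mixed-integer program (MIP) of [8, 22] replaces each ReLU by

$$y_j-s_j=u_j,\qquad 0\le y_j\le M_j(1-z_j),\qquad 0\le s_j\le M_jz_j,\qquad z_j\in\{0,1\}. \tag{2}$$

In their engine design problem, the authors of [22] take $K$ to be the convex hull of the training data in order to prevent extrapolation. They remark that this choice also appears to convexify the problem mildly. We ask whether the choice of $K$ can change the complexity of global optimization, and for which $K$ it does.

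For $j\le N_1$, let $\varphi_j=u_j/M_j$, which is affine in $x$. Put $d_\infty(x,x')=\max_{j\le N_1}|\varphi_j(x)-\varphi_j(x')|$.

**Assumption 1.**

1. The functions $f$ and $c$ are continuous and convex. The sets $X\subseteq K$ are compact and convex, and $K$ has more than one point.
2. For every hidden neuron $j$ and all $x,x'\in K$, we have $M_j>0$, $|u_j(x)|\le M_j$, and $|u_j(x)-u_j(x')|\le M_j\,d_\infty(x,x')$.

With one hidden layer, the second condition says only that the constants are valid on $K$. At any depth, it holds by induction for valid first-layer constants $M^1$ and the propagated bounds $M^\ell=|W^\ell|M^{\ell-1}+|b^\ell|$. When $K$ is the hull of the data, we may take $M^1$ to be the largest absolute preactivations seen on the data.

We measure output errors against the smaller of a path norm and a spectral norm:

$$\Lambda=\min\Big\{\mathbf 1^T|W^{L+1}|\cdots|W^2|M^1,\ \ \|W^{L+1}\|_2\cdots\|W^2\|_2\,\|M^1\|_2\Big\}.$$

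There is a probability vector $\mu$ on the first layer such that

$$\|\mathrm{DNN}(x)-\mathrm{DNN}(x')\|_\infty\le\Lambda\, d_\mu(x,x'),\qquad d_\mu(x,x')^2:=\sum_j\mu_j\big(\varphi_j(x)-\varphi_j(x')\big)^2. \tag{3}$$

For the path norm, take $\mu_j$ proportional to the $j$th term of that norm and use Jensen's inequality. For the spectral norm, take $\mu_j$ proportional to $M_j^2$. In both cases $d_\mu\le d_\infty$.

**Definition 1.** Let $f^*$ be the optimal value of (1), with $f^*=\infty$ if (1) is infeasible. An algorithm may report infeasibility when (1) is infeasible. Otherwise:

- It solves (1) *to tolerance* $\varepsilon$ if it returns a point of value at most $f^*$ that satisfies the MIP with integrality relaxed to $z_j\in[0,\varepsilon]\cup[1-\varepsilon,1]$.
- It solves (1) *to surrogate error* $\varepsilon$ if it returns $x\in X$ and $v$ with $c(v,x)\le0$, $f(v,x)\le f^*$, and $\|v-\mathrm{DNN}(x)\|_\infty\le\varepsilon\Lambda$.

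We count *subproblems*, meaning convex optimization or feasibility problems built from $f,c,X,K$ and linear constraints. For polyhedral sets and linear $f,c$, they are linear programs. Section 6 also allows one convex quadratic constraint. The symbol $\log$ denotes the binary logarithm.

**Outline and Contributions.** Section 2 defines a scale-dependent dimension $D_\varepsilon(K)$ and sets $\kappa(K)=D_{1/4}(K)$. Section 3 gives a branching rule whose tree size is controlled by this dimension, and it shows that $\kappa$ controls every scale.

In Section 4 we solve (1), under Assumption 1, to tolerance $\varepsilon$ with $\exp O(D_{\varepsilon/6}\log^2(2N_1/\varepsilon))$ subproblems. For surrogate error, randomization removes the dependence on $N_1$.

Section 5 proves the converses. The number of integer variables needed in the worst case is $D_{\Theta(\varepsilon)}(K)$, up to a factor $O(\log^2(1/\varepsilon))$. Our main result, Theorem 4, is a dichotomy for linear problems over sequences of rational polytopes, under a circuit lower bound for 3SAT. Either every fixed accuracy is attainable in quasi-polynomial time or one absolute accuracy is not, and the growth of $\kappa$ decides which.

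Section 6 treats the hull of the data and the engine problem. It also bounds the size of ordinary, exact branch-and-bound when the biases are random.

**Related Work.** Huchette et al. [11] survey optimization over trained networks. The problem is NP-hard [13], and exact verification over a box stays hard under parameter noise [18]. Enumerating activation patterns leads to bounds with the input dimension in the exponent [9, 23].

Approximation schemes based on covers are known for particular regions. Barman [4] and Cheng et al. [7] treat the simplex by sparse averaging, an idea due to Maurey [16]. Alon, Lee, and Shraibman [3] cover convex hulls of matrix columns. Brandão and Harrow [6] treat density matrices and other sets with suitable Banach-space geometry. Bhattiprolu, Lee, and Naor [5] relate constant-factor approximation of quadratic forms to the geometry of the region. We know of no earlier characterization of the regions that admit approximation schemes for ReLU networks.

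Several of our tools are borrowed. The quantity $D_\varepsilon$ is a fat-shattering dimension, and such dimensions are known to control covering numbers [1, 15, 17]. Our branching rule combines the counting of shattered sets in [1] with the halving argument of [2], in a form that convex feasibility problems can carry out. We credit the other tools where we use them.

## 2 Measuring a Trust Region by Its Affine Images

In this section we define the parameter and estimate it for several regions.

**Definition 2.** For $0<\varepsilon\le1$, let $D_\varepsilon(K)$ be the largest $D$ for which an affine map $\Phi:\mathbb R^n\to\mathbb R^D$ and a point $a$ satisfy

$$a+[-\varepsilon,\varepsilon]^D\subseteq\Phi(K)\subseteq[-1,1]^D. \tag{4}$$

We call $\kappa(K)=D_{1/4}(K)$ the *cube dimension* of $K$.

We have $1\le D_\varepsilon(K)\le n$, and $D_\varepsilon(K)$ is nonincreasing in $\varepsilon$. Comparing support functions shows that the first inclusion in (4) is equivalent to

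$$\max_{x\in K}\ \theta^T(\Phi(x)-a)\ge\varepsilon\|\theta\|_1\quad\text{for all }\theta\in\mathbb R^D. \tag{5}$$

**Proposition 1.**

1. *If $K$ is the convex hull of $m$ points, or the set of $m\times m$ positive semidefinite matrices of trace one, then $D_\varepsilon(K)\le2\varepsilon^{-2}\ln m$.*
2. *If $K$ is an ellipsoid, then $D_\varepsilon(K)\le\varepsilon^{-2}$.*
3. *If $K$ is a full-dimensional box, then $D_\varepsilon(K)=n$. If $K\subseteq[-4,4]^n$ contains at least $2^{n/2}$ points of $\{\pm1\}^n$, then $\kappa(K)\ge n/10$.*
4. *If $K$ is the convex hull of $m$ affinely independent points and $m^{-1/16}\le\varepsilon\le1/2$, then $D_\varepsilon(K)=\Omega(\varepsilon^{-2}\log m)$.*

*Proof.* Let $\sigma\in\{\pm1\}^D$ be uniform. Averaging (5) over $\theta=\sigma$ gives

$$\varepsilon D\le\mathbb E\max_{x\in K}\sigma^T\Phi(x).$$

For a hull, the right side is the expected maximum of $m$ Rademacher sums with coefficients in $[-1,1]$. It is therefore at most $\sqrt{2D\ln m}$. For the matrix set, $\Phi_i(x)=\operatorname{tr}(A_ix)$ with $A_i$ symmetric and $\|A_i\|_2\le1$. The same bound then follows from the inequality $\mathbb E\,\lambda_{\max}(\sum_i\sigma_iA_i)\le(2\|\sum_iA_i^2\|_2\ln m)^{1/2}$ in [19].

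For an ellipsoid, $\Phi(K)$ is a translate of the image of a unit ball under a matrix $A$ whose rows have norm at most one. The right side is $\mathbb E\|A^T\sigma\|_2\le\sqrt D$.

The claim for a box is immediate. Since $\sum_{i\le n/10}\binom ni<2^{n/2}$, the Sauer–Shelah lemma shows that $2^{n/2}$ sign vectors realize all patterns on some set of at least $n/10$ coordinates. Take $\Phi$ to be these coordinates divided by four.

For part 4, let $k=\lfloor1/(3\varepsilon^2)\rfloor$ and $h=\lfloor\frac12\log m\rfloor$. Cubic polynomials over a binary field of size between $k$ and $2k$ give a four-wise independent family of at most $16k^4\le\sqrt m$ vectors $\xi\in\{\pm1\}^k$. By affine independence, some affine map $\Phi$ sends the data onto the set of matrices $\xi\sigma^T$ with $\sigma\in\{\pm1\}^h$. For a $k\times h$ matrix $\theta$ with columns $\theta_q$, the fourth-moment inequality gives

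$$\max_{\xi,\sigma}\langle\theta,\xi\sigma^T\rangle\ge\sum_q\mathbb E|\xi^T\theta_q|\ge\sum_q\frac{\|\theta_q\|_2}{\sqrt3}\ge\varepsilon\sum_q\|\theta_q\|_1.$$

Thus $D_\varepsilon(K)\ge kh$ by (5). ∎

## 3 Covering a Trust Region by Branching

In this section we cover $K$ by cells on which given affine functions are nearly constant. A fixed grid is unsuitable, because even a tiny set can meet exponentially many grid cells. We therefore choose the branching points adaptively.

### 3.1 A Branching Rule

Fix affine functions $\psi_1,\dots,\psi_p:K\to[-1,1]$ and $0<\eta\le1$. Let $G=\eta\mathbb Z\cap[-1,1]$, so that $|G|\le3/\eta$.

A *cube* of a set $F\subseteq K$ is a pair $(J,t)$, with $J\subseteq\{1,\dots,p\}$ and $t\in G^J$, that has the following property. For every $\sigma\in\{\pm1\}^J$, some $x\in F$ satisfies

$$\sigma_j(\psi_j(x)-t_j)\ge\eta\quad\text{for all }j\in J.$$

Let $w(F)$ be the number of cubes of $F$. The pair with $J=\emptyset$ is a cube exactly when $F$ is nonempty. By (5), every cube has $|J|\le D_\eta(K)$.

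**Lemma 1.** *For every $j$ and $\tau\in G$, the sets $F^+=F\cap\{\psi_j\ge\tau+\eta\}$ and $F^-=F\cap\{\psi_j\le\tau-\eta\}$ satisfy $w(F^+)+w(F^-)\le w(F)$.*

*Proof.* A cube of either set is a cube of $F$. Suppose that $(J,t)$ is a cube of both. Then $j\notin J$, since otherwise $t_j\ge\tau+2\eta$ and $t_j\le\tau-2\eta$. Adding $j$ to $J$ with level $\tau$ gives a cube of $F$ that is a cube of neither $F^+$ nor $F^-$. Different common cubes give different new cubes. ∎

**Proposition 2.** *Let $D$ be an integer with $\min\{D_\eta(K),p\}\le D\le p$, and let $\lambda=\log(9p/(\eta D))$. Then $K$ is covered by at most $2^{2D\lambda^2}$ cells*

$$\{x\in K:\psi_j(x)\in I_j,\ j=1,\dots,p\},$$

*where each $I_j$ is a closed interval of length $3\eta$. The cells, and a point in each nonempty cell, can be found deterministically with $2^{O(D\lambda^2)}$ feasibility subproblems and without knowing $D$.*

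*Proof.* We build a tree whose nodes carry a nonempty set $F$ and an index $j$. The root carries $(K,1)$, and a node with $j=p+1$ is a leaf.

At any other node, choose the smallest $\tau\in G$ with

$$w(F\cap\{\psi_j\ge\tau+\eta\})\le w(F)/2.$$

Such a $\tau$ exists, because this set is empty for the largest element of $G$. We also have

$$w(F\cap\{\psi_j\le\tau-2\eta\})\le w(F)/2.$$

Indeed, if $\tau=\min G$, the set is empty. Otherwise minimality gives $w(F\cap\{\psi_j\ge\tau\})>w(F)/2$, and we apply Lemma 1 at level $\tau-\eta$.

The node has up to three children. A *side* child keeps $j$ and replaces $F$ by one of the two displayed sets, provided that set is nonempty. The *middle* child records $I_j=[\tau-2\eta,\tau+\eta]$, keeps $F$, and advances to $j+1$.

Each side step at least halves $w$, and $w\ge1$ at every node. Moreover,

$$w(K)\le\sum_{i\le D}\binom pi|G|^i\le(ep|G|/D)^D\le2^{D\lambda}.$$

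A path therefore has at most $H=\lfloor D\lambda\rfloor$ side steps.

To see that the cells cover $K$, follow a point $x$ down the tree. Take a side child if its set contains $x$, and take the middle child otherwise. The intervals recorded along this path contain the values $\psi_j(x)$.

A leaf is determined by a word with $p$ middle steps and at most $H$ side steps of two kinds, and this word ends in a middle step. The number of leaves is thus at most

$$2^H\binom{p+H}{H}\le(4ep/D)^H\le2^{2D\lambda^2},$$

where we used $H\ge D$ and $p\ge D$.

It remains to count subproblems. Restrictions of cubes are cubes. We can therefore compute $w(F)$ by testing all triples $(J,t,\sigma)$ in order of increasing $|J|$, stopping at the first size that has no cube. This size is at most $D+1$, so $2^{O(D\lambda)}$ tests suffice. Each node needs $O(|G|)$ such computations, and there are at most $p+H+1$ nodes per leaf. Since $p/\eta\le D2^\lambda$, the stated bound follows. ∎

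### 3.2 One Scale Controls All Scales

We now show that $\kappa(K)$ bounds $D_\varepsilon(K)$ for every $\varepsilon$. The second step of the proof is the blocking argument of James [12]. That argument needs a symmetric set, and Proposition 2 lets us return from the symmetrization to $K$.

**Proposition 3.** *For $0<\varepsilon\le1/2$, we have $D_\varepsilon(K)\le(1000\,\kappa(K))^{\lceil\log(1/\varepsilon)\rceil}$.*

*Proof.* Let $V=(K-K)/2$, and write $\|\psi\|=\max_V\psi$ for linear $\psi$. Taking differences in (4) shows that $D_\varepsilon(K)\le D_\varepsilon(V)$. It also shows that for $V$ we may take $\Phi$ linear and $a=0$. By (5), $D_\varepsilon(V)$ is therefore the largest number of linear functions with $\|\psi_i\|\le1$ and

$$\Big\|\sum_i\theta_i\psi_i\Big\|\ge\varepsilon\|\theta\|_1\quad\text{for all }\theta.$$

Next let $\alpha=D_\varepsilon(V)+1$ and $\beta=D_\delta(V)+1$. Split any $\alpha\beta$ functions of norm at most one into $\beta$ blocks of size $\alpha$. Each block has a combination of norm less than $\varepsilon$ whose coefficients have $\ell_1$-norm one. After division by $\varepsilon$, these $\beta$ combinations in turn have such a combination of norm less than $\delta$. The blocks are disjoint, so the original functions have a combination of norm less than $\varepsilon\delta$ whose coefficients have $\ell_1$-norm one. Hence

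$$D_{\varepsilon\delta}(V)+1\le(D_\varepsilon(V)+1)(D_\delta(V)+1). \tag{6}$$

Finally let $p=D_{1/2}(V)$, witnessed by a linear map $\Phi$. Each coordinate of $\Phi$ varies by at most two on $K$, so after a translation it maps $K$ into $[-1,1]$. Apply Proposition 2 with $\eta=1/4$ and $D=\min\{\kappa(K),p\}$.

Every $\sigma\in\{\pm1\}^p$ equals $\Phi(x)-\Phi(x')$ for some $x,x'\in K$. The cells of $x$ and $x'$ confine each coordinate of $\sigma$ to an interval of length $3/2$, so they determine $\sigma$. Counting pairs of cells gives

$$p/D\le4\log^2(36p/D),$$

which forces $p/D<1000$. Thus $D_{1/2}(V)+1\le1000\,\kappa(K)$, and iterating (6) completes the proof. ∎

## 4 Solving the Mixed-Integer Formulation

In this section we turn covers into algorithms and formulations. We suppose that Assumption 1 holds and that $0<\varepsilon<1/2$.

### 4.1 Solving to an Integrality Tolerance

**Definition 3.** An *$\varepsilon$-formulation* of a network on $K$ consists of a convex set in variables $x$, $v$, and auxiliary variables, some of which are required to be integer. The projection of its feasible points onto $(x,v)$ must contain the graph of $\mathrm{DNN}$ over $K$. It must also lie in

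$$\{(x,v):x\in K,\ \|v-\mathrm{DNN}(x)\|_\infty\le\varepsilon\Lambda\}.$$

**Lemma 2.** *Let closed convex sets $C_1,\dots,C_P\subseteq K$ cover $K$, and let $\hat x_i\in C_i$.*

1. *If $d_\infty(x,\hat x_i)\le\varepsilon$ on each $C_i$, then $P$ subproblems solve (1) to tolerance $\varepsilon$.*
2. *If $d_\mu(x,\hat x_i)\le\varepsilon/2$ on each $C_i$, then $P$ subproblems solve (1) to surrogate error $\varepsilon$. There is also an $\varepsilon$-formulation with $\lceil\log P\rceil$ binary variables.*

*Proof.* For part 1, define $\hat z^i_j=0$ if $u_j(\hat x_i)\ge0$, and $\hat z^i_j=1$ otherwise. The $i$th subproblem is the continuous relaxation of the MIP with the added constraint $\|z-\hat z^i\|_\infty\le\varepsilon$. All its feasible points meet the tolerance.

Let $x\in C_i$ be feasible for (1). Take $y_j$ and $s_j$ to be the positive and negative parts of $u_j(x)$. By Assumption 1, we have $y_j+s_j\le M_j$ and $|u_j(x)-u_j(\hat x_i)|\le\varepsilon M_j$. We choose $z$ as follows.

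- If $\hat z_j^i=0$, then $s_j\le\varepsilon M_j$, and we set $z_j=s_j/M_j$.
- If $\hat z_j^i=1$, then $y_j\le\varepsilon M_j$, and we set $z_j=1-y_j/M_j$.

The inequalities in (2) hold in both cases. So $x$ extends to a feasible point of the $i$th subproblem with the same value. The best subproblem therefore has value at most $f^*$, and if all subproblems are infeasible, so is (1).

For part 2, let

$$Q_i=C_i\times\{v:\|v-\mathrm{DNN}(\hat x_i)\|_\infty\le\varepsilon\Lambda/2\}.$$

By (3), the union of the $Q_i$ contains the graph, and each of its points has error at most $\varepsilon\Lambda$. The $i$th subproblem minimizes $f(v,x)$ over $Q_i$ subject to $c(v,x)\le0$ and $x\in X$.

For the formulation we use the embedding of [21]. Choose distinct binary vectors $e_i$ of length $\lceil\log P\rceil$, and take the convex hull of the sets $Q_i\times\{e_i\}$. Binary vectors are extreme points of the unit cube, so the nonempty integer slices of this hull are exactly the $Q_i$. ∎

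**Theorem 1.** *Let Assumption 1 hold, and let*

$$D=D_{\varepsilon/6}(K)\le(1000\,\kappa(K))^{\lceil\log(6/\varepsilon)\rceil}.$$

*A deterministic algorithm solves (1) to tolerance $\varepsilon$, or to surrogate error $\varepsilon$, with $\exp O(D\log^2(2N_1/\varepsilon))$ subproblems and network evaluations.*

*Proof.* Apply Proposition 2 to $\varphi_1,\dots,\varphi_{N_1}$ with $\eta=\varepsilon/6$. The cells have $d_\infty$-diameter at most $\varepsilon/2$, so both parts of Lemma 2 apply. The bound on $D$ is Proposition 3. ∎

### 4.2 Branching on a Sample of the Neurons

For surrogate error it suffices to branch on a few random neurons. The proof uses the double sampling of Vapnik and Chervonenkis [20].

**Lemma 3.** *Let $D\ge D_\eta(K)$ be an integer, and let $p=D\lceil C\eta^{-2}\log^2(2/\eta)\rceil$ for a sufficiently large absolute constant $C$. Draw $p$ first-layer neurons independently from $\mu$. With probability at least $0.99$, all $x,x'\in K$ that satisfy $|\varphi_j(x)-\varphi_j(x')|\le3\eta$ on the sample also satisfy $d_\mu(x,x')\le16\eta$.*

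*Proof.* Write $\Delta_j=|\varphi_j(x)-\varphi_j(x')|\le2$. If $d_\mu(x,x')>16\eta$, then $\mu\{j:\Delta_j>15\eta\}>\eta^2$, because $15^2+4<16^2$.

Suppose that the conclusion fails for a pair $x,x'$, and draw a second sample of size $p$. Since $\eta^2p\ge8$, Chebyshev's inequality shows that with probability at least $1/2$ the second sample has at least $\eta^2p/2$ entries with $\Delta_j>15\eta$. It therefore suffices to bound the probability that some pair $x,x'$ behaves in this way on both samples.

Match the two samples position by position, and condition on the unordered pairs of entries. We may then assign the two entries of each pair to the samples by independent fair coins. Proposition 2 covers $K$ for these $2p$ functions with $P\le2^{2D\lambda^2}$ cells, where $\lambda=\log(18p/(\eta D))$. Fix this cover, and a point in each nonempty cell, before tossing the coins.

Replacing $x$ and $x'$ by the points of their cells changes each sampled $\Delta_j$ by at most $6\eta$. After the replacement, no entry of the first sample has $\Delta_j>9\eta$, while at least $\eta^2p/2$ entries of the second do. For a fixed pair of cells, this has probability at most $2^{-\eta^2p/2}$.

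The failure probability is thus at most $2^{1+4D\lambda^2-\eta^2p/2}$. Since $\lambda=O(\log C+\log(2/\eta))$, it is below $0.01$ for large $C$. ∎

**Theorem 2.** *Let Assumption 1 hold, and let an integer $D\ge D_{\varepsilon/32}(K)$ be given. With probability at least $0.99$, a randomized algorithm solves (1) to surrogate error $\varepsilon$ with $\exp O(D\log^2(2/\varepsilon))$ subproblems and network evaluations.*

*Proof.* Put $\eta=\varepsilon/32$, and apply Proposition 2 to the sample of Lemma 3. Here $\lambda=O(\log(2/\varepsilon))$. With probability at least $0.99$, every cell has $d_\mu$-diameter at most $\varepsilon/2$. Now apply part 2 of Lemma 2. ∎

By Proposition 1, for fixed $\varepsilon$ this count is constant on ellipsoids. It is polynomial in $m$ on hulls and on the trace-one semidefinite matrices.

## 5 Lower Bounds from Large Cubes

In this section we show that the dependence on the cube dimension cannot be avoided.

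### 5.1 The Number of Integer Variables

Let $r_\varepsilon(K)$ be the least $r$ such that every network has an $\varepsilon$-formulation on $K$ with at most $r$ integer variables. The formulation may have any size, and its integer variables may be unbounded. The lower bound below uses the midpoint argument of Lubin, Vielma, and Zadik [14].

**Theorem 3.** *There is an absolute constant $C$ such that, for every compact convex $K$ with more than one point and every $0<\varepsilon\le1/17$,*

$$\tfrac16D_{17\varepsilon}(K)\ \le\ r_\varepsilon(K)\ \le\ C\,D_{\varepsilon/32}(K)\log^2(2/\varepsilon).$$

*The lower bound already holds for networks with one hidden layer and one output.*

*Proof.* The upper bound follows from Lemma 2 and the cover in the proof of Theorem 2.

For the lower bound, put $\eta=17\varepsilon$ and $D=D_\eta(K)$, and take $\Phi$ and $a$ as in (4). Consider

$$g(x)=\frac1D\sum_{i=1}^D|\Phi_i(x)-a_i|.$$

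This is a network with $2D$ hidden neurons, valid constants $M_j=2$, and $\Lambda\le4$.

For each $\sigma\in\{\pm1\}^D$, choose $x_\sigma\in K$ with $\Phi(x_\sigma)=a+\eta\sigma$, so that $g(x_\sigma)=\eta$. Given an $\varepsilon$-formulation with $r$ integer variables, choose a feasible point above each $(x_\sigma,\eta)$. Sort the vectors $\sigma$ into $2^r$ classes according to the parities of the integer variables.

The midpoint of two chosen points in the same class is feasible and has $v=\eta$. If their sign vectors differ in at least $D/4$ positions, then $g\le3\eta/4$ at the midpoint. This is impossible, since $\eta/4>\varepsilon\Lambda$.

Every class therefore lies in a Hamming ball of radius $D/4$, which has at most $2^{0.82D}$ elements. Hence $r\ge0.18D\ge D/6$. ∎

### 5.2 A Dichotomy for Running Time

Let $(K_\nu)$ be a sequence of rational polytopes, each with more than one point. Suppose that $K_\nu$ is described in at most $\nu$ bits by linear inequalities, possibly with auxiliary variables. An *instance* consists of $\nu$ in unary, this description, a rational network with constants satisfying Assumption 1, and rational linear $f$ and $c$. We take $X=K_\nu$. Time is *quasi-polynomial* if it is $2^{(\log S)^{O(1)}}$ on instances of size $S$.

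**Assumption 2.** There is a $\delta>0$ such that, for all large $d$, Boolean circuits that decide 3SAT on $d$ variables have size at least $2^{d^\delta}$.

We also use the following consequence of Håstad's theorem [10]. A polynomial-time reduction maps satisfiable 3SAT formulas to satisfiable ones. It maps unsatisfiable formulas to formulas in which no assignment satisfies more than $8/9$ of the clauses.

**Proposition 4.** *Given advice of size polynomial in $\nu$, a 3SAT formula with $d\le\kappa(K_\nu)$ variables can be converted in polynomial time into either of the following.*

1. *An instance with one hidden layer whose solution to tolerance $1/32$ decides satisfiability.*
2. *An instance with two hidden layers, one output, and no constraint $c$, whose solution to surrogate error $1/600$ distinguishes satisfiable formulas from those in which at most $8/9$ of the clauses can be satisfied.*

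*Proof.* The advice consists of rational affine functions $u_1,\dots,u_d$ with two properties. First, $|u_i|\le2$ on $K_\nu$. Second, for each $\sigma\in\{\pm1\}^d$, some $x\in K_\nu$ has $\sigma_iu_i(x)\ge1/5$ for all $i$.

The functions $\Phi_i-a_i$ from (4) have these properties with $7/4$ and $1/4$ in place of $2$ and $1/5$. To round them, choose a simplex of maximum relative volume among the vertices of $K_\nu$. Its vertices have polynomial bit size, and every point of $K_\nu$ has barycentric coordinates in $[-1,1]$. Round the function values at these vertices to multiples of $1/(20(\nu+1))$. This changes the functions by at most $1/20$ on $K_\nu$ and gives advice of polynomial size.

Introduce one neuron for each literal, with input $u_i$ or $-u_i$ and constant $M=2$. For a clause $\Gamma$, let $S_\Gamma$ be the sum of the outputs of its literals. Declare variable $i$ true when $u_i>0$, so that every literal with positive input is true. If the formula is satisfiable, some $x$ has $S_\Gamma\ge1/5$ for every $\Gamma$.

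For part 1, impose the constraints $S_\Gamma\ge1/5$. At tolerance $1/32$, every neuron has $y_j\le1/16$ or $s_j\le1/16$. Its output thus exceeds the positive part of its input by at most $1/16$. Each clause has a literal with output at least $1/15$, and this literal must have positive input. So a point is returned exactly when the formula is satisfiable.

For part 2, maximize the average over all clauses of

$$\min\{S_\Gamma,1/5\}=\max\{S_\Gamma,0\}-\max\{S_\Gamma-1/5,0\}.$$

This network has $\Lambda\le12$. Its maximum is $1/5$ in the satisfiable case. In the other case it is at most $8/45$, because a false clause contributes zero. The gap $1/45$ exceeds $12/600$, so the returned value $v$ distinguishes the two cases. ∎

We can now state the characterization.

**Theorem 4.** *Let $(K_\nu)$ be any sequence of rational polytopes as above.*

1. *Suppose that $\kappa(K_\nu)\le(\log\nu)^{O(1)}$. Then, for every fixed $\varepsilon>0$, all instances can be solved to tolerance $\varepsilon$, and to surrogate error $\varepsilon$, in deterministic quasi-polynomial time.*
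2. *Suppose that no such bound holds, and let Assumption 2 hold. Then no quasi-polynomial algorithm, even a bounded-error randomized one, solves all instances with one hidden layer to tolerance $1/32$. Nor does any such algorithm solve all instances with two hidden layers to surrogate error $1/600$.*

*Proof.* In the first case, $D_{\varepsilon/6}(K_\nu)$ is polylogarithmic for fixed $\varepsilon$. We may take $\varepsilon$ rational. Theorem 1 then uses quasi-polynomially many linear programs of polynomial size.

In the second case, there is a subsequence along which $\kappa=\kappa(K_\nu)\to\infty$ and $\log\nu=\kappa^{o(1)}$. Since $\kappa\le\nu$, the instances of Proposition 4 have size polynomial in $\nu$. A quasi-polynomial algorithm would solve them in time $2^{\kappa^{o(1)}}$.

For tolerance, take formulas with $d=\kappa$ variables. For surrogate error, take $d=\lfloor\kappa^\gamma\rfloor$, with $\gamma>0$ small enough that Håstad's reduction produces at most $\kappa$ variables. Hard-wire the advice and, after amplification, the random bits. We obtain circuits of size $2^{d^{o(1)}}$ for infinitely many $d$, contrary to Assumption 2. ∎

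The last inequality in Assumption 1 cannot be dropped from part 1 unless NP has quasi-polynomial algorithms. To see this, take $K=\{x\in\mathbb R^d:x\ge0,\ \sum_ix_i\le1\}$, for which $\kappa=O(\log d)$. One hidden layer computes $u_i=2d\min\{x_i,1/d\}-1$. These functions lie in $[-1,1]$ and attain every sign vector. Place the literal neurons in a second layer, where the constants $M=2$ are valid on $K$. The argument for part 1 of Proposition 4 then shows that tolerance $1/32$ is NP-hard.

## 6 Convex Hull Constraints

In this section $K$ is the convex hull of $m$ data points. It lies on the tractable side of Theorem 4, whereas a high-dimensional box does not. For the hull, Maurey's sampling argument [16], used as in [4], gives sharper covers than the general rule.

**Lemma 4.** *Let $\psi_1,\dots,\psi_{N_1}:K\to[-1,1]$ be affine, and define $d_\infty$ and $d_\mu$ from these functions. Let $\mathcal A_k$ be the set of averages of $k$ data points, with repetition, so that $|\mathcal A_k|\le m^k$. Every $x\in K$ is within $d_\mu$-distance $k^{-1/2}$ of $\mathcal A_k$. It is also within $d_\infty$-distance $(2\ln(4N_1)/k)^{1/2}$ of $\mathcal A_k$.*

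*Proof.* Write $x$ as a convex combination of the data. Draw $k$ points independently with these weights, and let $\hat x$ be their average. Then $\mathbb E\,d_\mu(x,\hat x)^2\le1/k$. Hoeffding's inequality gives $\Pr[d_\infty(x,\hat x)>t]\le2N_1e^{-kt^2/2}$. ∎

Lemma 2 now solves (1) to tolerance $\varepsilon$ with $m^{O(\varepsilon^{-2}\log(2N_1))}$ subproblems, and to surrogate error $\varepsilon$ with $m^{O(\varepsilon^{-2})}$ subproblems. It also gives

$$r_\varepsilon(K)=O(\varepsilon^{-2}\log m).$$

By Proposition 1 and Theorem 3, this order is optimal when the data are affinely independent and $m^{-1/16}\le17\varepsilon\le1/2$.

### 6.1 The Engine Design Problem

The engine model of [22] evaluates one network at points $x_1,\dots,x_T\in K$ that share one coordinate, the compression ratio. After normalization, it minimizes the mean emission $T^{-1}\sum_t\mathrm{DNN}_1(x_t)$ subject to torque requirements $\mathrm{DNN}_2(x_t)\ge p_t$.

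**Proposition 5.** *Suppose that this problem is feasible, and let $P=m^{\lceil4/\varepsilon^2\rceil}$. With $2P+T$ subproblems, $P$ network evaluations, and $O(TP^2)$ further operations, we can find points of $K$ that share the coordinate exactly and have the following properties. Each torque requirement is violated by at most $\varepsilon\Lambda$, and the objective exceeds the optimum by at most $\varepsilon\Lambda$.*

*Proof.* By Lemma 4, at most $P$ cells $\{x\in K:d_\mu(x,\hat x)\le\varepsilon/2\}$ cover $K$. Compute the interval of values that the shared coordinate takes on each cell.

Try each left endpoint as the shared value. For each $t$, consider the cells whose interval contains this value and whose center satisfies $\mathrm{DNN}_2(\hat x)\ge p_t-\varepsilon\Lambda/2$. Choose one with the least $\mathrm{DNN}_1(\hat x)$. Keep the best complete selection, and find in each selected cell a point with the shared value.

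The cells that contain an optimal solution have intervals with a common point. These intervals all contain the largest of their left endpoints, so this selection is admissible in one of the trials. By (3), passing from the optimal points to centers changes each output by at most $\varepsilon\Lambda/2$. The same holds when passing from the selected centers to the returned points. ∎

### 6.2 Exact Branch-and-Bound with Random Biases

The covers also bound the work of an exact method. Let $R^1_j$ be half the length of the range of $u_j^1$ on $K$, and put $R^\ell=|W^\ell|R^{\ell-1}$. These numbers do not depend on the biases, and we suppose that they are positive. Call $z\in\{0,1\}^N$ a *pattern* if some $x\in K$ satisfies $(1-2z_j)u_j(x)\ge0$ for all $j$.

**Theorem 5.** *Fix the weights of a network with $N\ge2$ hidden neurons, and let $K$ be the hull of $m$ points. Let the hidden biases be independent, where $b_j$ has density at most $\rho/R_j$ and $\rho\ge1$. Then the expected number of patterns is at most*

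$$\exp O\big((\rho^2N^2\log m\log N)^{1/3}\big).$$

*The same bound holds for the expected size of a branch-and-bound tree for (2), with any valid constants, that branches in layer order and prunes infeasible relaxations.*

*Proof.* Let $\varepsilon=(\log m\log N/(\rho N))^{1/3}$. If $\varepsilon>1$, the trivial bound $2^N$ suffices.

Otherwise apply Lemma 4 to the first-layer preactivations, centered and divided by $R_j^1$, with $k=\lceil2\varepsilon^{-2}\ln(4N)\rceil$. By induction over the layers, every $x\in K$ has an $\hat x\in\mathcal A_k$ with $|u_j(x)-u_j(\hat x)|\le\varepsilon R_j$ for all hidden $j$. The patterns of the points assigned to $\hat x$ can therefore differ only on

$$U(\hat x)=\{j:|u_j(\hat x)|\le\varepsilon R_j\}.$$

Given the earlier biases, $j$ belongs to $U(\hat x)$ with probability at most $2\varepsilon\rho$. Hence $\mathbb E\,2^{|U(\hat x)|}\le(1+2\varepsilon\rho)^N$. The expected number of patterns is at most $m^ke^{2\varepsilon\rho N}$, which gives the stated bound.

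At a feasible node of the tree, the fixed neurons and all their predecessors are evaluated exactly. The fixed values thus form a prefix of a pattern. The tree therefore has $O(N)$ nodes per pattern. ∎

For the number of patterns, the exponent $2/3$ is optimal. Let $N$ be a power of two, and map $2N$ affinely independent data points to the columns of a Hadamard matrix and their negatives. The image of $K$ lies in $[-1,1]^N$, and its support function shows that it contains the Euclidean unit ball.

Use the coordinates of this map as neurons, with added biases uniform on $[-1,1]$. With high probability, at least $N^{2/3}/2$ of these biases are smaller than $N^{-1/3}$ in absolute value. Any set of at most $N^{2/3}$ such neurons takes all sign patterns on the unit ball. By comparison, the neurons $x_j+b_j$ take all $2^N$ patterns on the box $[-1,1]^N$.

## 7 Conclusions and Future Research

Under Assumption 1, a convex region makes ReLU surrogates hard to optimize to fixed accuracy only if it has a high-dimensional affine image close to a cube. For rational polytopes, under Assumption 2, this condition characterizes the regions on which quasi-polynomial approximation fails. The same geometry bounds the necessary number of integer variables from both sides, with no complexity assumption. These results give a precise meaning to the convexifying effect of the hull noted in [22].

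The results are asymptotic, and we have not tested the algorithms numerically. The propagated constants and the norm $\Lambda$ can be much larger than the true variation of a deep network, in which case a small $\varepsilon$ is needed. Open questions include a deterministic version of Theorem 2 for general regions, a cheaper way to choose the branching points, and a characterization of the regions that admit polynomial-time approximation schemes.
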